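# Characterizing the Local Equivalence of Regression and White Noise using Effective Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression with random inputs is often analyzed as if it were the reconstruction of a signal in white noise. For kernel classes this analogy leads to the effective dimension. We prove a converse: locally, the analogy is exact only for classes with a kernel structure. We assume Gaussian noise and a known input distribution. The function class must be bounded and discretizable at a polynomial rate, as every bounded set of Hölder functions on a cube is, but it is otherwise arbitrary.

We show that regression and white noise are equivalent in Le Cam's sense on neighborhoods of radius $n^{-1/2}$, at a polynomial rate, if and only if linear smoothers of effective dimension $n^{1-a}$, for some $a>0$, reproduce these neighborhoods with polynomially small relative error. The same criterion decides global equivalence at a polynomial rate for classes of subpolynomial entropy, and for solid classes in a bounded orthonormal system. Small entropy does not imply equivalence. With uniform inputs on $[0,1]^d$, networks with four ReLU units and bounded weights are equivalent to white noise if and only if $d\le 2$, and single-index models of Hölder smoothness $s$ if and only if $s>d/2$.

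## 1 Introduction

Zhang (2005) derived the effective dimension of a kernel from the bias and variance of a linear smoother in a signal reconstruction problem. He then showed that the same quantity controls learning from random samples, over any bounded convex subset of a reproducing kernel Hilbert space (RKHS). The kernel may look like a technical convenience in this passage from one problem to the other. We show that it is essentially necessary, if the two problems are to agree on every statistical task with bounded loss.

Such agreement is measured by the Le Cam distance (Le Cam, 1986). Brown and Low (1996) proved that regression and white noise are asymptotically equivalent for univariate classes of smoothness above $1/2$, and Brown et al. (2002) treated random design. Reiß (2008) gave a general sufficient condition through linear approximation spaces, which covers Sobolev classes with $s>d/2$. Recent extensions include spheres (Kroll, 2025) and additive models (Jirak et al., 2026). The known failures come from classes that are very large or that contain narrow spikes (Efromovich and Samarov, 1996; Brown and Zhang, 1998; Reiß, 2008).

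We know of no published necessary and sufficient condition for a general class. Metric entropy is the natural candidate. The threshold $s=d/2$ is where the entropy reaches $\epsilon^{-2}$, and Le Cam (1985) obtained Gaussian approximations under a bounded metric dimension.

We show that the deciding quantity is instead the effective dimension of the best *linear* smoother, even for nonlinear classes. There are three main results.

- Theorem 4.1 characterizes local equivalence at a polynomial rate, for every input distribution and every bounded class that can be discretized at a polynomial rate. Without rates, its necessary and sufficient conditions differ by one logarithm.
- Theorem 4.2 extends the characterization to global equivalence when the class also has subpolynomial entropy, or is solid in a bounded orthonormal system.
- Theorem 4.3 concerns arbitrary bounded classes on $N$ points, with noise level $\sigma$. It identifies the best bound of the form $B/\sigma$ on the Le Cam distance that holds for all designs, sample sizes and noise levels. Up to a factor $\log N$ and the uniform bound of the class, $B$ is the size of the smallest kernel ball containing the class.

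The main new step is to extract a kernel from an arbitrary procedure that simulates a regression sample from white noise. We correlate the simulated labels with the white noise. A small region of the input space is rarely sampled, and a rare event cannot correlate strongly with a Gaussian variable. This last fact is the level-one inequality (Talagrand, 1996), which Barnes et al. (2020) used in a related way for estimation under communication constraints. In the other direction we simplify the triangular whitening of Reiß (2008), so that it applies to every bounded kernel.

The paper is organized as follows. Section 2 defines the two problems, and Section 3 defines the effective dimension of a class. The main results are proved in Section 4. Section 5 applies them to sparse models, single-index models and neural networks, and examines the logarithmic gap. Section 6 gives final remarks.

## 2 Regression and Signal Reconstruction

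Let $P$ be a known distribution on a standard Borel space $X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$, and $|\cdot|$ for the Euclidean norm. The unknown function $f$ belongs to a class $C\subset L_2(P)$.

In the *regression problem* $\mathcal R_n$ we observe $n$ independent pairs
$$x_i\sim P,\qquad y_i=f(x_i)+\sigma\varepsilon_i,\qquad \varepsilon_i\sim N(0,1).$$
In the *signal reconstruction problem* $\mathcal W_n$, or white noise model, we observe
$$Z(g)=\frac{\sqrt n}{\sigma}\langle f,g\rangle+\xi(g),\qquad g\in L_2(P),$$
where $\xi$ is a centered Gaussian process with $E\xi(g)\xi(g')=\langle g,g'\rangle$. This is the problem of Zhang (2005, Section 3), with $P$ in place of the design points. We take $\sigma=1$ except in Section 4.5. The letter $c$ denotes positive constants that may change from line to line.

**Definition 2.1** *A simulation is a randomized map, not depending on $f$, from the data of one problem to the data of the other. Its error is the supremum over $f\in C$ of the total variation distance between the simulated law and the true law. Let $\delta_n(C)$ be the infimum of the errors of simulations of $\mathcal R_n$ from $\mathcal W_n$. The Le Cam distance $\Delta_n(C)$ is the maximum of $\delta_n(C)$ and the corresponding infimum in the other direction.*

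We call the problems *equivalent* over $C$ if $\Delta_n(C)\to0$. Both quantities are monotone in $C$ and invariant under translation of $C$. If every element of $C$ is within distance $\eta$ of $C'$, then Pinsker's inequality, applied in each problem, gives
$$\Delta_n(C)\le \Delta_n(C')+\sqrt n\,\eta. \tag{1}$$

For $f_0\in C$, define the neighborhood
$$C(f_0,\rho)=\{f-f_0: f\in C,\ \|f-f_0\|\le\rho\}.$$
The local distances are
$$\Delta_n^{\rm loc}=\sup_{f_0\in C}\Delta_n\big(C(f_0,n^{-1/2})\big),\qquad \delta_n^{\rm loc}=\sup_{f_0\in C}\delta_n\big(C(f_0,n^{-1/2})\big).$$
Since $\Delta_n^{\rm loc}\le\Delta_n(C)$, a necessary condition for local equivalence is also necessary for global equivalence.

**Definition 2.2** *Let $K$ be a measurable kernel with separable RKHS $H$ and $K(x,x)\le M^2$. The set $\{f:\|f\|_H\le A\}$ is a kernel ball of size $MA$.*

Let $(\lambda_j,\phi_j)$ be the nonzero eigenpairs of the integral operator $T$ of $K$, with $\phi_j$ orthonormal in $L_2(P)$. Every $f\in H$ has an $L_2(P)$ expansion $f=\sum_jf_j\phi_j$, and
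$$\sum_j\lambda_j\phi_j(x)^2\le M^2,\qquad \sum_j f_j^2/\lambda_j\le\|f\|_H^2. \tag{2}$$
We also use two quantities from Zhang (2005):
$$D_\lambda=\sum_j\frac{\lambda_j}{\lambda_j+\lambda},\qquad M_\lambda^2=\sup_x\sup_{0\neq f\in H}\frac{f(x)^2}{\|f\|^2+\lambda\|f\|_H^2}.$$

## 3 Effective dimensionality of a function class

A *linear smoother* is a map $(Sf)(x)=\langle S_x,f\rangle$, with $x\mapsto S_x\in L_2(P)$ measurable. In $\mathcal W_n$ it gives the estimator $\hat f(x)=Z(S_x)/\sqrt n$, whose risk is
$$E\|\hat f-f\|^2=\|Sf-f\|^2+\frac{\mathrm{tr}(S^TS)}{n},\qquad \mathrm{tr}(S^TS)=E_x\|S_x\|^2 .$$
Zhang regarded $\mathrm{tr}(S^TS)$ as the effective dimension of $S$. We need to control the variance at every point, so we use
$$D(S)=\sup_x\|S_x\|^2\ \ge\ \mathrm{tr}(S^TS).$$
Proposition A.1 relates this quantity to $D_\lambda$ and $M_\lambda$. It lets us define an effective dimension for a class that comes with no kernel.

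**Definition 3.1** *The effective dimension of $C$ at scale $\rho$ and relative error $\epsilon$ is*
$$D(\rho,\epsilon)=\sup_{f_0\in C}\ \inf\big\{D(S):\ \|Sh-h\|\le\epsilon\rho\ \text{ for all } h\in C(f_0,\rho)\big\}.$$

A smoother defines the kernel $K(x,x')=\langle S_x,S_{x'}\rangle$, for which $\|Sh\|_H\le\|h\|$. Therefore
$$S\ \text{maps}\ C(f_0,\rho)\ \text{into a kernel ball of size}\ \rho\sqrt{D(S)}. \tag{3}$$

Given disjoint cells of probability at least $p$ each, let $\Pi$ be the orthogonal projection onto the span of their indicators. We call $\Pi$ a *$p$-histogram*.

**Definition 3.2** *A class $C$ is regular if $\sup_{f\in C}\|f\|_\infty<\infty$ and there is $\kappa>0$ such that, for every sufficiently small $p$, some $p$-histogram satisfies $\sup_{f\in C}\|f-\Pi f\|\le p^\kappa$.*

The exponent $\kappa$ may be arbitrarily small. Every class that is bounded in some Hölder norm on $[0,1]^d$ is regular for every $P$ (Proposition A.3).

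## 4 Equivalence of Learning and Signal Reconstruction

### 4.1 From a kernel to a simulation

**Lemma 4.1** *If $C$ is contained in a kernel ball of size $MA$, then $\Delta_n(C)\le2MA$ for all $n$ and $P$.*

**Proof** Discarding the eigenvalues below $\lambda$ moves each function by at most $A\sqrt\lambda$. By (1), letting $\lambda\to0$, we may assume that there are finitely many eigenvalues. We identify $f$ with its coefficient vector, and put
$$\theta=\sqrt n f,\qquad G=\frac1n\sum_{i=1}^n\phi(x_i)\phi(x_i)^T .$$
Let $P_l$, $l\in\mathbb Z$, project onto the coordinates with $2^{-l-1}<\lambda_j\le2^{-l}$. Define
$$R=\sum_lP_l(G-I)\Big(\tfrac12P_l+\sum_{l'>l}P_{l'}\Big).$$
Then $R+R^T=G-I$, and so
$$(I+R)^T(I+R)=G+R^TR. \tag{4}$$

Two models $Y\sim N(B\theta,I)$ with the same matrix $B^TB$ simulate each other exactly, because $B^TY$ is sufficient and has the same law in both. Given the inputs, $\mathcal R_n$ is such a model with $B^TB=G$. Append to it an independent $N(0,I)$ vector. In total variation this differs by at most $|R\theta|/2$ from appending an $N(R\theta,I)$ vector. By (4), the latter model is exactly equivalent to $N((I+R)\theta,I)$, which is within $|R\theta|/2$ of $N(\theta,I)$. The steps can be reversed after drawing the inputs from $P$. Hence $\Delta_n(C)\le\sup_fE|R\theta|$.

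Let $g_l=\frac12P_lf+\sum_{l'>l}P_{l'}f$. The vector $P_l(G-I)g_l$ is the centered average of $n$ independent copies of $g_l(x)P_l\phi(x)$. By (2), $|P_l\phi(x)|^2\le2^{l+1}M^2$. Therefore
$$E|R\theta|^2\le M^2\sum_l2^{l+1}\sum_{l'\ge l}\|P_{l'}f\|^2\le4M^2\sum_{l'}2^{l'}\|P_{l'}f\|^2\le4M^2A^2 .\qquad\square$$

### 4.2 From a simulation to a kernel

The next lemma is the core of the paper. It places no restriction on the form of the simulation.

**Lemma 4.2** *Assume that $0\in C$, and that every $f\in C$ satisfies $\|f\|_\infty\le b$ and $\sqrt n\|f\|\le r\le1$. Suppose that $\mathcal R_n$ can be simulated from $\mathcal W_n$ with error at most $\delta\in(0,1]$. Then for every $p$-histogram $\Pi$ there is a linear smoother $S$ such that*
$$D(S)\le16\,n\log\Big(e+\frac1{np}\Big),\qquad \sup_{f\in C}\sqrt n\,\|Sf-\Pi f\|\le r^2+2(14+b^2)\,\delta^{1/4}.$$

**Proof** Run the simulation on pure noise $\xi$, and call the resulting sample $W$. Let $E$ be the expectation over $(\xi,W)$, and $E_f$ the expectation over a true regression sample. The likelihood ratio in $\mathcal W_n$ is
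$$L_f=\exp\big(\sqrt n\,\xi(f)-n\|f\|^2/2\big).$$
For $f\in C$, direct calculation gives
$$(EL_f^4)^{1/4}\le5,\qquad E\big(L_f-1-\sqrt n\,\xi(f)\big)^2\le r^4. \tag{5}$$
The assumption on the simulation implies
$$|E[L_f\varphi(W)]-E_f\varphi|\le2\delta\|\varphi\|_\infty . \tag{6}$$

The law of $W$ is within $\delta$ of the true sample law at $f=0$. Let $q=q(W)\in[0,1]$ be the density of the minimum of these two measures with respect to the law of $W$. Then
$$E(1-q)\le\delta,\qquad E[q\varphi(W)]\le E_0\varphi\quad\text{for }\varphi\ge0. \tag{7}$$

For a cell $Q$ of $\Pi$, let $Y_Q=\sum_{i:x_i\in Q}y_i$. Define
$$(Sg)(x)=\frac{E[\xi(g)\,q\,Y_Q(W)]}{\sqrt n\,P(Q)},\qquad x\in Q,\quad g\in L_2(P),$$
and let $Sg=0$ outside the cells. This map is linear in $g$.

We first bound $D(S)$. Put $\mu=nP(Q)\ge np$, so that $E_0|Y_Q|\le\mu$ and $E_0Y_Q^2=\mu$. If $\|g\|=1$, then $\xi(g)$ is standard normal. Splitting at $|\xi(g)|=t$, and using (7) and Cauchy–Schwarz, we get
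$$|E[\xi(g)qY_Q]|\le t\mu+\sqrt\mu\,\big(E[\xi(g)^2;\,|\xi(g)|>t]\big)^{1/2}\le t\mu+2\sqrt\mu\,e^{-t^2/8}.$$
For $t^2=4\log(e+1/(np))$, the right side is at most $(t+2)\mu\le2t\mu$. Thus $\|S_x\|\le2t\sqrt n$, which is the first claim.

We now bound the bias. Let $u$ be in the range of $\Pi$ with $\|u\|=1$, and let $U=n^{-1/2}\sum_iy_iu(x_i)$. Then
$$\langle Sf,u\rangle=E[\xi(f)qU],\qquad E_fU=\sqrt n\langle f,u\rangle,\qquad E_0U^2=1,\qquad E_fU^2\le2+b^2 .$$
Write $U=U'+U''$ with $U'=U1\{|U|\le\delta^{-1/2}\}$. By (5), (6), (7) and Hölder's inequality,
$$\begin{aligned}
|E[L_fqU']-E_fU'|&\le\delta^{-1/2}(2\delta+5\delta^{3/4}),\\
|E[L_fqU'']|&\le5\,(E_0|U''|^{4/3})^{3/4}\le5\delta^{1/4},\\
E_f|U''|&\le(2+b^2)\delta^{1/2}.
\end{aligned}$$
Adding these bounds gives
$$\big|E[L_fqU]-\sqrt n\langle f,u\rangle\big|\le(14+b^2)\delta^{1/4}. \tag{8}$$
At $f=0$, (8) bounds $|E[qU]|$. Also, by (5) and (7),
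$$\big|E[(L_f-1-\sqrt n\,\xi(f))qU]\big|\le r^2 .$$
It follows that $\sqrt n\,|\langle Sf-f,u\rangle|\le r^2+2(14+b^2)\delta^{1/4}$. Since $Sf$ is in the range of $\Pi$, the supremum over $u$ gives the second claim. □

### 4.3 Local equivalence

**Theorem 4.1** *Let $P$ be arbitrary and let $C$ be regular.*

*(i) If $D(\rho,\epsilon)=o(\rho^{-2})$ as $\rho\to0$ for every $\epsilon>0$, then $\Delta_n^{\rm loc}\to0$.*

*(ii) If $\delta_n^{\rm loc}\to0$, then $D(\rho,\epsilon)=o(\rho^{-2}\log(1/\rho))$ for every $\epsilon>0$.*

*(iii) The following statements are equivalent. Each is understood to hold for some $a>0$, and for all large $n$ or all small $\rho$.*

- *(a) $\Delta_n^{\rm loc}\le n^{-a}$.*
- *(b) $\delta_n^{\rm loc}\le n^{-a}$.*
- *(c) $D(\rho,\rho^a)\le\rho^{-2+a}$.*
- *(d) Every $C(f_0,\rho)$ lies within distance $\rho^{1+a}$ of a kernel ball of size at most $\rho^a$.*

**Proof** By (1), (3) and Lemma 4.1, with $\rho=n^{-1/2}$,
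$$\Delta_n^{\rm loc}\le2\rho\sqrt{D(\rho,\epsilon)}+\epsilon .$$
This proves (i).

For the converse, let $\rho$ be small and $2\rho\le r\le1$. Set $n=\lfloor r^2/\rho^2\rfloor$, so that $r/2\le\sqrt n\rho\le r$. Regularity with $p=\rho^{2/\kappa}$ gives $\|h-\Pi h\|\le2\rho^2$ on every $C(f_0,\rho)$. Apply Lemma 4.2 to this set with $\delta=\min(1,\delta_n^{\rm loc}+1/n)$. We obtain
$$D(\rho,\epsilon)\le c\,r^2\rho^{-2}\log(1/\rho)\quad\text{whenever}\quad\epsilon\ge2r+\frac cr\Big(\delta_n^{\rm loc}+\frac1n\Big)^{1/4}+2\rho. \tag{9}$$
Here $c$ depends only on $\kappa$ and the uniform bound of $C$. Fix $r<\epsilon/3$, let $\rho\to0$, and then let $r\to0$. This proves (ii).

In (iii), it is clear that (a) implies (b). Assume (b), with $a\le1$, and take $r=\rho^{a/8}$ in (9). For small $\rho$ we have $n\ge1/\rho$, so (9) holds with $\epsilon=c\rho^{a/8}$. Hence (c) holds with exponent $a/16$. By (3), (c) implies (d) with exponent $a/3$. Finally, (d), (1) and Lemma 4.1 give
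$$\Delta_n\big(C(f_0,\rho)\big)\le2\rho^a+\sqrt n\,\rho^{1+a}. \tag{10}$$
Taking $\rho=n^{-1/2}$ yields (a). □

### 4.4 Global equivalence

We use the sample splitting argument of Nussbaum (1996).

**Lemma 4.3** *Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Suppose that $\mathcal R_{n_1}$ and $\mathcal W_{n_2}$ each admit an estimator with values in a finite subset of $C$ such that $\Pr(\|\hat f-f\|>\rho)\le\eta$ for all $f\in C$. Then*
$$\Delta_n(C)\le2\eta+\sum_{i=1,2}\ \sup_{f_0\in C}\Delta_{n_i}\big(C(f_0,\rho)\big).$$

**Proof** To pass between $\mathcal R_{n_1}\times\mathcal R_{n_2}$ and $\mathcal R_{n_1}\times\mathcal W_{n_2}$, compute $\hat f$ from the first factor, and apply the simulation for the neighborhood of $\hat f$ to the second. To pass between $\mathcal R_{n_1}\times\mathcal W_{n_2}$ and $\mathcal W_{n_1}\times\mathcal W_{n_2}$, exchange the roles of the factors. The last product is equivalent to $\mathcal W_n$ by sufficiency. □

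**Lemma 4.4** *If $C$ lies in a kernel ball with $M_\lambda^2=O(\lambda^{-\beta})$ for some $\beta\in(0,1)$, then $\Delta_n(C)=O(n^{-(1-\beta)/8})$.*

**Proof** At most $M^2\sqrt n$ eigenvalues exceed $n^{-1/2}$. Estimate the corresponding coefficients without bias and set the others to zero. In either problem the mean squared error is $O(n^{-1/2})$. Rounding to a finite $n^{-1/4}$-net of $C$ preserves this order. Lemma 4.3 therefore applies with $\rho^2=\lambda=n^{-1/4}$ and $\eta=O(n^{-1/4})$.

Every $h\in C(f_0,\rho)$ satisfies $\|h\|_H^2+\|h\|^2/\lambda\le4A^2+1$. The left side is a squared RKHS norm whose kernel has diagonal at most $\lambda M_\lambda^2$. By Lemma 4.1 the local distances are $O(\sqrt\lambda M_\lambda)$. □

Let $\{\phi_j\}$ be an orthonormal system with $\sup_j\|\phi_j\|_\infty<\infty$. A class in its closed span is *solid* if, together with $\sum f_j\phi_j$, it contains every $\sum f_j'\phi_j$ with $|f_j'|\le|f_j|$. Weighted $\ell_p$ balls and sparsity classes are examples.

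**Theorem 4.2** *Let $C$ be regular, and assume one of the following:*

*(i) the logarithm of its $L_2(P)$ covering number at scale $\epsilon$ is at most $\epsilon^{-o(1)}$;*

*(ii) it is solid in a bounded orthonormal system.*

*Then $\Delta_n(C)=O(n^{-a})$ for some $a>0$ if and only if the conditions of Theorem 4.1(iii) hold. In case (ii), this is also equivalent to $C$ lying in a ball of a bounded kernel $\sum_j\lambda_j\phi_j(x)\phi_j(x')$ with $D_\lambda=O(\lambda^{-\beta})$ for some $\beta<1$.*

**Proof** Necessity follows from $\Delta_n^{\rm loc}\le\Delta_n(C)$. Assume now that the conditions hold, with $a<1$.

In case (i), maximize the likelihood over a $1/n$-net of $C$. At a cost of $n^{-1/2}$ in total variation, we may assume that $f$ is in the net. The probability of selecting $g$ is at most the Hellinger affinity of the laws at $f$ and $g$. Since $C$ is bounded, this affinity is at most $\exp(-cn\|f-g\|^2)$ in both problems. Thus for any $\tau>0$, Lemma 4.3 applies with $\rho=n^{-1/2+\tau}$ and $\eta=O(n^{-1/2})$. For small $\tau$, the bound (10) is polynomially small.

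In case (ii), choose a small $\rho_0$ with $\rho_0^a\le1/4$. For $\rho\le\rho_0$, there is a smoother with $D(S)\le2\rho^{-2+a}$ and bias at most $\rho/4$ on $C(0,\rho)$. The set $J=\{j:\|S\phi_j\|\ge1/2\}$ has at most $4\,\mathrm{tr}(S^TS)\le8\rho^{-2+a}$ elements. Averaging the squared bias over the signs of the coefficients of $f\in C(0,\rho)$ gives
$$\frac14\sum_{j\notin J}f_j^2\le\sum_jf_j^2\|\phi_j-S\phi_j\|^2\le\frac{\rho^2}{16}.$$
So deleting the coordinates in $J$ maps $C(0,\rho)$ into $C(0,\rho/2)$.

A regular class is totally bounded, so deleting a finite set $J_{-1}$ of coordinates maps $C$ into $C(0,\rho_0)$. Now iterate with $\rho_l=2^{-l}\rho_0$. We obtain disjoint sets $J_l$, $l\ge0$, with $|J_l|\le8\rho_l^{-2+a}$ and $\sum_{j\in J_l}f_j^2\le\rho_l^2$ for all $f\in C$. All remaining coefficients vanish.

Put $\lambda_j=1$ on $J_{-1}$, and $\lambda_j=\rho_l^{2-a/2}$ on $J_l$. Since $\sum_l\rho_l^{a/2}<\infty$, the kernel is bounded and $C$ is bounded in $H$. Summing two geometric series gives
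$$D_\lambda\le|J_{-1}|+8\sum_{l\ge0}\rho_l^{-2+a}\min\big(1,\rho_l^{2-a/2}/\lambda\big)=O(\lambda^{-\beta}),\qquad\beta=\frac{2-a}{2-a/2}<1.$$
For any kernel of this form, $M_\lambda^2\le\sup_j\|\phi_j\|_\infty^2\,D_\lambda$. Lemma 4.4 then gives global equivalence at a polynomial rate, which closes the cycle of implications. □

Zhang (2005) showed that the effective dimension at the optimal scale $\lambda n\approx D_\lambda$ is always $O(\sqrt n)$. The condition $\beta<1$ says that it is smaller than this worst case by a power of $n$.

### 4.5 Bounds that hold for every design

At noise level $\sigma$, Lemma 4.1 gives the bound $2MA/\sigma$ for all $n$ and $P$. We now show that such a bound nearly forces the whole class into a kernel ball. Let $X$ be finite, and let $\gamma(C)$ be the infimum of the sizes of kernel balls containing $C$. Define
$$B(C)=\sup_{n,P,\sigma}\ \sigma\,\Delta_n(C).$$
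Constants in this subsection are universal.

**Lemma 4.5** *Let $0\in C$. Suppose that $F=[f_i(x_j)]$ is a $k\times m$ matrix, with $f_i\in C$, distinct points $x_j$, and $k\le m\le8k$. If $k$ exceeds a universal constant, then the $k$-th singular value $a$ of $F$ satisfies $a\le cB(C)$.*

**Proof** Assume $a>0$, and let $P$ be uniform on the $m$ points. For $v$ in the row space of $F$, define $g(v)\in\mathbb R^k$ by $F^Tg(v)=av$, so that $|g(v)|\le|v|$. Let
$$V=\{v\ \text{in the row space}:\ |v|_\infty\le1,\ |g(v)|_\infty\le1\}.$$
This is an intersection of at most $9k$ symmetric slabs, each of standard Gaussian measure at least $2/3$. By the inequality of Šidák (1967), its Gaussian measure is at least the product of these measures. Hence its $k$-dimensional volume is at least $(2/3)^{9k}$. By Urysohn's inequality, its mean width is at least that of a ball of equal volume. So for $\zeta\sim N(0,I_m)$ and a universal $c_0>0$,
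$$E\sup_{v\in V}v^T\zeta\ge c_0k .$$

For a randomized rule $\hat v$ with values in $V$, define the payoff
$$\sum_{i=1}^k\big(E_{f_i}g_i(\hat v)-E_0g_i(\hat v)\big).$$
The optimal payoffs in the two problems differ by at most $4k\Delta_n(C)$.

Fix $n$ and let $\sigma\to\infty$. In both problems the likelihood ratio is $1+\sigma^{-1}\sum_jf(x_j)U_j+O(\sigma^{-2})$ in $L_1$. In $\mathcal W_n$ we have $U=\sqrt{n/m}\,\zeta$. In $\mathcal R_n$, $U_j$ is the sum of the standardized labels observed at $x_j$, so $E_0|U|_1\le n$. Uniformly over rules, the payoff is $a\sigma^{-1}E_0[\hat v^TU]+O(\sigma^{-2})$. Therefore
$$4kB(C)\ge a\big(c_0k\sqrt{n/m}-n\big)\ge a\big(c_0\sqrt{nk/8}-n\big).$$
Taking $n=\lfloor c_0^2k/32\rfloor$ proves the lemma. □

**Theorem 4.3** *Let $X$ have $N\ge2$ points. Let $0\in C$ and $b=\sup_{f\in C}\max_x|f(x)|<\infty$. Then*
$$\frac{\gamma(C)}{c\log N}\ \le\ B(C)+b\ \le\ 3\gamma(C).$$

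**Proof** The upper bound follows from Lemma 4.1 and $b\le\gamma(C)$. The lower bound follows the route that Matoušek et al. (2020) took for discrepancy. By compactness of the set of bounded $N\times N$ kernels, we may assume that $C$ is finite. Let $F=[f(x)]$. We use two published results.

First, $\gamma(C)$ is the factorization norm $\gamma_2(F)$. It equals the maximum, over probability vectors $\pi$ and $\nu$, of the sum of the singular values $s_1\ge s_2\ge\cdots$ of $\mathrm{diag}(\pi)^{1/2}F\,\mathrm{diag}(\nu)^{1/2}$ (Lee et al., 2008).

Second, a matrix $L$ with $\ell$ columns has $\lfloor\|L\|_F^2/(4\|L\|_{\rm op}^2)\rfloor$ columns whose least singular value is at least $\|L\|_F/(2\sqrt\ell)$ (Spielman and Srivastava, 2012). Apply this to the projection onto the top $j$ right singular vectors of a given matrix. It follows that a matrix with $\ell$ columns and $j$-th singular value at least $t\sqrt\ell$ has $\lfloor j/4\rfloor$ columns whose least singular value is at least $t\sqrt j/2$.

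By continuity we may take $\pi$ and $\nu$ rational, and make them uniform by repeating rows and columns. Use the second result to select $m=\lfloor j/4\rfloor$ columns, and then $k=\lfloor m/4\rfloor$ rows. If $s_j>0$, the selected points are distinct, and the submatrix of $F$ has $k$-th singular value at least $s_j\sqrt{jm}/4$. For $j$ above a universal constant, Lemma 4.5 gives $s_j\le cB(C)/j$. For smaller $j$ we use $s_j\le b$. Summing over $j\le N$ completes the proof. □

## 5 Examples

In Sections 5.1 and 5.2, $P$ is uniform on $[0,1]^d$. For $s>d/2$, the Gagliardo–Nirenberg inequality gives $M_\lambda^2=O(\lambda^{-d/(2s)})$ for the Sobolev space $H^s$. By Lemma 4.4, equivalence holds over every bounded subset of $H^s$. The negative results come from the following consequence of Lemma 4.2.

**Corollary 5.1** *Let $C$ be uniformly bounded and contain $0$. Suppose there is $B\ge1$ such that, for every small $h>0$, some random $f\in C$ and an independent copy $f'$ satisfy*
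$$\|f\|^2+h^2\|\nabla f\|^2\le Bh^d,\qquad E\|f\|^2\ge h^d/B,\qquad E\langle f,f'\rangle^2\le Bh^{3d}.$$
*Then $\liminf_n\delta_n^{\rm loc}>0$.*

**Proof** Fix a small $r>0$. Given $n$, define $h$ by $nBh^d=r^2$. Let $\Pi$ average over a grid of cubes with side between $rh/2$ and $rh$. Poincaré's inequality gives $\sqrt n\|f-\Pi f\|\le r^2$, and $np\ge r^{d+2}/(2^dB)$. Lemma 4.2 yields a smoother with
$$D(S)\le cn\log(1/r),\qquad \sqrt n\|f-Sf\|\le2r^2+c(\delta_n^{\rm loc}+1/n)^{1/4}.$$
On the other hand, for small $r$, Proposition A.2 gives
$$nE\|f-Sf\|^2\ge nh^d\Big(\frac1B-cr\sqrt{\log(1/r)}\Big)\ge\frac{r^2}{4B^2}.$$
If also $r\le1/(8B)$, then $c(\delta_n^{\rm loc}+1/n)^{1/4}\ge r/(4B)$ for all large $n$. □

### 5.1 Sparse and single-index models

For $s>0$, consider the following classes of real functions:

- single sinusoids $a\cos(2\pi k^Tx)$, with $k\in\mathbb Z^d$ and $|a|\le(1+|k|)^{-s}$;
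- the Barron-type class $\sum_k(1+|k|)^s|\hat f(k)|\le1$ (compare Barron, 1993);
- single-index functions $g(w^Tx)$, with $|w|=1$ and $g$ in the unit ball of the Hölder space $C^s(\mathbb R)$.

**Corollary 5.2** *For each of these classes, $\Delta_n(C)\to0$ if and only if $s>d/2$.*

**Proof** If $s>d/2$, each class is bounded in $H^{s'}$ for some $s'>d/2$. If $s\le d/2$, take $f=ch^{d/2}\cos(2\pi k^Tx)$ with $k$ uniform on $\{1,\dots,\lceil1/h\rceil\}^d$. For small $c$ these functions belong to each class. They are orthogonal, so Corollary 5.1 applies. □

The threshold is that of the full Sobolev ball, although the first class has entropy only $O(\log(1/\epsilon))$. The second class shows that convexity does not help.

### 5.2 ReLU networks

For an integer $k\ge4$, let
$$C_k=\Big\{\sum_{i=1}^ka_i(w_i^Tx-t_i)_+\ :\ \sum_i|a_i|\le1,\ |w_i|=1,\ |t_i|\le d\Big\}.$$

**Corollary 5.3** *For $C=C_k$, and also for $C=\bigcup_kC_k$, we have $\Delta_n(C)\to0$ if and only if $d\le2$.*

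**Proof** The classes are bounded in $H^{5/4}$, which settles $d\le2$. For $d\ge3$, restrict to functions of the first three coordinates. The other coordinates then carry no information, so we may assume $d=3$. Let
$$g(u)=\tfrac18\big[u_+-3(u-h)_++3(u-2h)_+-(u-3h)_+\big].$$
This function is supported on $[0,3h]$. It satisfies $|g'|\le1$, $\int g=0$ and $\int g^2=c_0h^3$ for a constant $c_0>0$.

Take $f(x)=g(w^Tx-t)$, with $w$ uniform on the sphere and $t$ uniform on $[-2,2]$. Since $f$ is supported on a slab of width $3h$, we have $\|f\|^2+h^2\|\nabla f\|^2\le ch^3$. Let $\omega$ be the autocorrelation of $g$. For small $h$,
$$E[f(x)f(x')]=\tfrac14E\,\omega\big(w^T(x-x')\big).$$
In particular $E\|f\|^2=c_0h^3/4$.

In three dimensions, $w^Tz$ is uniform on $[-|z|,|z|]$. The function $\omega$ is supported on $[-3h,3h]$ and has integral zero. Hence $E[f(x)f(x')]=0$ whenever $|x-x'|\ge3h$, and
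$$E\langle f,f'\rangle^2=\iint\big(E[f(x)f(x')]\big)^2dx\,dx'\le ch^9 .$$
Corollary 5.1 applies. □

### 5.3 The logarithmic gap

The sinusoids with $s=d/2$ satisfy $D(\rho,\epsilon)=O(\rho^{-2})$ for each $\epsilon$, by Fourier truncation. They are not locally equivalent to white noise. Thus $o$ cannot be replaced by $O$ in Theorem 4.1(i).

At the other end, for classes that depend on $n$, equivalence is compatible with an effective dimension of any order below $n\log n$. The proof is a soft covering argument in the style of Wyner (1975).

**Proposition 5.1** *Let $n\le m=o(n\log n)$, and let $P$ be uniform on $n^4$ points. There are classes $C_n\ni0$, with $\|f\|_\infty\le1$ and $\|f\|\le(1+o(1))/\sqrt n$, such that $\Delta_n(C_n)\to0$. For large $n$, every smoother with squared bias at most $1/(2n)$ on $C_n$ has $D(S)\ge m/40$.*

**Proof** Attach an independent vector $\phi(x)\sim N(0,I_m)$ to each of the $N=n^4$ points, and let $f_j=\phi_j/\sqrt n$. The matrix $\Gamma=E_x\phi(x)\phi(x)^T$ satisfies $\|\Gamma-I\|_F\to0$ in probability, and $\max_j\|f_j\|_\infty\le1$ with probability tending to one.

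Let $K\to\infty$ and $\tau\to0$ so slowly that $mK^2/\tau=o(n\log n)$. Take a regression sample at $f=0$, and put $\bar y_i=y_i1\{|y_i|\le K\}$. Define
$$U=\frac1{\sqrt n}\sum_iy_i\phi(x_i),\qquad \bar U=\frac1{\sqrt n}\sum_i\bar y_i\phi(x_i)+\sqrt\tau\,\zeta,$$
where $\zeta$ is an independent standard normal vector.

For $t\ge\tau$ and $v^2\le K^2/n$, compare the mixture $N^{-1}\sum_xN(v\phi(x),tI)$ with its mean $N(0,(t+v^2)I)$. A Gaussian integration bounds their expected $\chi^2$ divergence by
$$N^{-1}(1+v^2/t)^m\le n^{-4+o(1)} .$$
Condition on $\phi$ and the labels, and replace the $n$ summands of $\bar U$ by Gaussian vectors one at a time. Convolution does not increase total variation. So the conditional law of $\bar U$ is within expected distance $n^{-1+o(1)}$ of $N(0,t_nI)$, where $t_n=\tau+n^{-1}\sum_i\bar y_i^2\to1$ in probability.

By maximal coupling there is a standard normal vector $\zeta'$, independent of $\phi$, such that $U_j-\zeta'_j\to0$ in probability, uniformly in $j$. Realize the white noise as $(\xi(\phi_j))_j=\Gamma^{1/2}\zeta'$. The two likelihood ratios of $f_j$ are
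$$L_j=\exp\Big(U_j-\frac1{2n}\sum_i\phi_j(x_i)^2\Big),\qquad L'_j=\exp\big(\xi(\phi_j)-\Gamma_{jj}/2\big).$$
Their difference tends to zero in probability. Both have mean one, and the $L_j'$ are uniformly integrable. Hence $\max_jE|L_j-L_j'|\to0$.

By Markov's inequality we can fix $\phi$, and at least $m/2$ indices, for which $E|L_j-L'_j|\to0$ uniformly. Let $C_n$ consist of these $f_j$ and $0$. On the coupling space, the models with densities $L_j$ and $L_j'$ are equivalent to $\mathcal R_n$ and $\mathcal W_n$ by sufficiency. Thus $\Delta_n(C_n)\to0$.

For $f$ uniform on the retained $f_j$, we have $nE\|f\|^2\to1$ and $n^2E\langle f,f'\rangle^2\le(2+o(1))/m$. Proposition A.2 gives the bound on $D(S)$. □

## 6 Conclusion

For regular classes with Gaussian noise and known design, learning and signal reconstruction are locally equivalent at a polynomial rate exactly when the class is locally close to a small kernel ball. The kernel need not be given in advance, since any sufficiently accurate simulation of the sample produces one.

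Under uniform inputs, sparse models, single-index models and small networks therefore face a curse of dimensionality for equivalence, even though they avoid it for estimation. This does not mean that their estimation rates differ in the two problems. It means that some task with bounded loss is solved better from the sample than from white noise, so results cannot be transferred automatically.

We have not characterized global equivalence at a fixed noise level for every class. Outside the cases of Theorem 4.2, we have shown only that the local condition is necessary. Unknown designs and non-Gaussian noise are also not treated.

## A Properties of the effective dimension

**Proposition A.1** *On a kernel ball of radius $A$, the smoother $S=T(T+\lambda I)^{-1}$ has squared bias at most $\lambda A^2/4$. Moreover $\mathrm{tr}(S^TS)\le D_\lambda$ and $D(S)\le M_\lambda^2$.*

**Proof** The bias bound follows from (2) and $\lambda^2\lambda_j/(\lambda_j+\lambda)^2\le\lambda/4$. Also,
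$$\|S_x\|^2\le\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\phi_j(x)^2 .$$
The right side has mean $D_\lambda$, and is at most $M_\lambda^2$ by Bessel's inequality. □

**Proposition A.2** *Let $f$ and $f'$ be independent copies of a random element of $L_2(P)$ with $E\|f\|^2<\infty$. Every smoother satisfies*
$$E\|f-Sf\|^2\ge E\|f\|^2-2\sqrt{D(S)\,E\langle f,f'\rangle^2}.$$

**Proof** Let $\Sigma=E[f\otimes f]$, so that $\mathrm{tr}(\Sigma^2)=E\langle f,f'\rangle^2$. Expand the square, and use
$$E\langle Sf,f\rangle=\mathrm{tr}(S\Sigma)\le\sqrt{\mathrm{tr}(S^TS)\,\mathrm{tr}(\Sigma^2)} .\qquad\square$$

**Proposition A.3** *A bounded subset of $C^\alpha([0,1]^d)$, $0<\alpha\le1$, is regular for every $P$.*

**Proof** Use a grid of cubes with side of order $p^{1/(2d)}$, and discard those of probability below $p$. The discarded mass is $O(\sqrt p)$. Hence $\|f-\Pi f\|=O(p^{\alpha/(2d)}+p^{1/4})$ uniformly over the class. □
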